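# A barrier-free smoothing proximal algorithm and the deterministic Newton complexity of convex cones

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine, up to squaring, how many Newton systems a deterministic method needs to solve monotone linear complementarity problems over an arbitrary proper cone $K$ to fixed accuracy. We assume that a bound on a solution is known, and we do not count computations that involve only the cone. The answer is governed by a parameter $\rho(K)$ that measures how far the bounded cross-sections of $K$ are from ellipsoids. A smoothing proximal algorithm that uses no barrier reaches accuracy $\varepsilon$ with $O(\rho(K)\log(2/\varepsilon))$ systems. The same count of unconstrained proximal steps suffices for nonlinear monotone problems. Conversely, on every proper cone, every deterministic method needs $\Omega(\sqrt{\rho(K)})$ systems. Neither exponent can be improved. The self-concordance parameter does not play this role: we exhibit self-dual cones of dimension $n$ on which $O(\log(2/\varepsilon))$ systems suffice, although every logarithmically homogeneous self-concordant barrier has parameter $\Omega(n)$.

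*Key words and phrases.* complementarity problem, smoothing approximation, proximal algorithm, oracle complexity, self-concordant barrier.

## 1. INTRODUCTION

We study the *monotone complementarity problem* in the following form.

> Given a proper (closed, convex, pointed and solid) cone $K$ in a Euclidean space $\mathbb E$ of dimension $n\ge2$, and a maximal monotone set $\mathcal G\subset\mathbb E\times\mathbb E$, find $(x,s)\in\mathcal G$ such that
> $$x\in K,\qquad s\in K^\sharp,\qquad\langle x,s\rangle=0,$$
> where $K^\sharp$ is the dual cone.

The graph of a continuous monotone map $F:\mathbb E\to\mathbb E$ gives the nonlinear complementarity problem. An affine $\mathcal G$ gives a *linear complementarity problem*. Conic linear programs correspond to translates of $W\times W^\perp$, where $W$ is a subspace.

Chua and Li [6] showed that every logarithmically homogeneous barrier yields a smoothing approximation of the Euclidean projector onto $K$, and with it a convergent proximal algorithm. Their aim was to use Newton's method without analytic assumptions on the projector. They did not bound the number of Newton steps.

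The standard bounds involve a logarithmically homogeneous self-concordant barrier with parameter $\vartheta$. Interior-point methods take $O(\sqrt\vartheta\log(1/\varepsilon))$ steps [19], and Dai, Diao, Liu and Zhang [8] obtained the same count for a smoothing Newton method for symmetric cone programming. The least parameter $\vartheta(K)$ is at most $n$ [10].

It is natural to ask which property of $K$ actually determines the number of steps. The lower bounds in [3], [20] and [22] concern particular classes of interior-point methods, and those in [9] count matrix-vector products. On the other hand, $\ell_p$ regression can be solved with fewer linear systems than the known barriers suggest; see [2] and [5].

To pose the question for all methods at once, we let an algorithm access $\mathcal G$ through the following operation. It chooses $r\in\mathbb E$ and a linear map $H$ with positive definite symmetric part, and receives the unique (by [16]) pair
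$$(x,s)\in\mathcal G\quad\text{with}\quad Hx+s=r.\tag{1}$$
In general, this is an unconstrained proximal step. For affine $\mathcal G$ we call it a *Newton system*. The systems of interior-point methods have this form. So do those of [6], where $H$ is a Hessian of the barrier plus a multiple of the identity.

Let $N(K,\varepsilon)$ be the number of Newton systems that the best deterministic algorithm needs to reach accuracy $\varepsilon$ on linear problems with a known bound on a solution (Definition 2.2). We introduce a *rounding parameter* $\rho(K)\le\min\{n,\vartheta(K)\}$. Within a factor of two, it is the least $d$ such that every bounded cross-section of $K$ lies between concentric homothetic ellipsoids of ratio $d$. Our main result (Theorems 4.2 and 5.2) is that, for every proper cone and every $0<\varepsilon<1/16$,
$$\big\lfloor c\sqrt{\rho(K)}\big\rfloor\ \le\ N(K,\varepsilon)\ \le\ C\rho(K)\log(1/\varepsilon),\tag{2}$$
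where $c,C>0$ are absolute constants.

Thus a family of cones admits a deterministic method with a dimension-free number of Newton systems per digit if and only if its cross-sections are uniformly ellipsoidal. The same equivalence holds for polylogarithmic bounds. Both exponents in (2) are optimal. Moreover, among cones with $\vartheta(K)$ of order $n$, the complexity at fixed accuracy takes every order between $1$ and $\sqrt n$ (Theorem 6.1).

These results count the operations (1) only. Our algorithm projects onto a convex set determined by $K$, and we do not claim that this is cheap for every cone. The lower bound does not cover randomized methods, or methods that read the entries of the data.

The algorithm combines Peaceman–Rachford splitting [14] with Halpern's iteration [13], and changes the metric between stages, as rescaling methods do [4, 21]. The lower bound uses a resisting oracle [18] built from contact conditions of the kind studied by Ader [1] and John [11].

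Section 2 introduces the rounding parameter. Section 3 constructs an approximation of the projector without a barrier, and Section 4 uses it to prove the upper bound. Section 5 proves the lower bound. Section 6 establishes sharpness and compares $\rho$ with $\vartheta$.

## 2. ROUNDING PARAMETER

Write $\mathcal C=K\times K^\sharp$ and $\|y\|_H=\langle y,Hy\rangle^{1/2}$. For pairs $X=(x,s)$ and $X'=(x',s')$, set
$$q(X)=\langle x,s\rangle,\qquad[X,X']=\langle x,s'\rangle+\langle x',s\rangle.$$
Then $q(X+X')=q(X)+[X,X']+q(X')$, and both forms are nonnegative on $\mathcal C$.

**Definition 2.1.** A self-adjoint positive definite map $H$ is a *metric* of the pair $(x,s)$ if
$$\|y\|_H\le\langle s,y\rangle\quad\forall y\in K,\qquad\|\eta\|_{H^{-1}}\le\langle x,\eta\rangle\quad\forall\eta\in K^\sharp.\tag{3}$$
Let $\mathcal N$ be the set of pairs that have a metric. The *rounding parameter* of $K$ is
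$$\rho=\rho(K)=\sup_{s\in\operatorname{int}K^\sharp}\ \inf\{\langle x,s\rangle:(x,s)\in\mathcal N\}.$$

By duality, (3) says that $x+h\in K$ whenever $\|h\|_H\le1$, and that $s+h\in K^\sharp$ whenever $\|h\|_{H^{-1}}\le1$. It also implies
$$\langle y,\eta\rangle\le\langle s,y\rangle\langle x,\eta\rangle\qquad\forall(y,\eta)\in\mathcal C.\tag{4}$$
In particular $\rho\ge1$. All our notions are preserved by the changes of variables $(x,s)\mapsto(Ax,A^{-T}s)$, so any one metric may be taken to be the identity.

The bounded cross-sections of $K$ are the sets $B_s=\{y\in K:\langle s,y\rangle=1\}$ with $s\in\operatorname{int}K^\sharp$. Let $d(B_s)$ be the least $d$ such that $c+\mathcal E\subseteq B_s\subseteq c+d\mathcal E$ for some point $c$ and some centered ellipsoid $\mathcal E\subset s^\perp$. Let $d(K)=\sup_sd(B_s)$.

**Proposition 2.1.** *We have $d(K)/2\le\rho(K)\le d(K)+1$ and $\rho(K)\le\min\{n,\vartheta(K)\}$. More precisely, if $c+\mathcal E\subseteq B_s\subseteq c+d\mathcal E$, then $((d+1)c,s)\in\mathcal N$.*

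*Proof.* Suppose that $(x,s)$ has the metric $H$, and put $g=\langle x,s\rangle$. In the norm $\|\cdot\|_H$, the section $B_s$ lies between the balls of radii $1/g$ and $2$ about $x/g$ in its hyperplane. Hence $d(B_s)\le2g$.

Conversely, let $|\cdot|$ be the norm on $s^\perp$ with unit ball $\mathcal E$, and define $H$ by
$$\|\tau c+h\|_H^2=\frac{\tau^2}{d+1}+\frac{|h|^2}{d(d+1)}.$$
On $K$ we have $|h|\le d\tau$, so this norm is at most $\tau=\langle s,\tau c+h\rangle$. On its unit ball we have $|\tau|+|h|\le d+1$, so the unit ball about $(d+1)c$ lies in $K$. Thus $H$ is a metric of $((d+1)c,s)$.

John's theorem [11] gives $d(K)\le n-1$. Finally, let $f$ be a $\vartheta$-logarithmically homogeneous self-concordant barrier. Every $s\in\operatorname{int}K^\sharp$ equals $-\nabla f(x)$ for some $x$, and $\langle x,s\rangle=\vartheta$. The Dikin ellipsoids of $f$ and of its conjugate lie in the respective cones [19], so $\nabla^2f(x)$ is a metric of $(x,s)$. $\square$

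The next proposition is what allows $\mathcal N$ to replace a barrier.

**Proposition 2.2.** *The set $\mathcal N$ is closed and convex, $\mathcal N+\mathcal C=\mathcal N$, and*
$$\inf_{X\in\mathcal N}[X',X]\le2\sqrt{\rho\,q(X')}\qquad\forall X'\in\mathcal C.\tag{5}$$
*Moreover, $\rho(K^\sharp)=\rho(K)$ and $\rho(K_1\times K_2)\le\rho(K_1)+\rho(K_2)$.*

*Proof.* The identity $\mathcal N+\mathcal C=\mathcal N$ is immediate from (3). As both cones are solid, (3) bounds $H$ and $H^{-1}$ when $(x,s)$ is bounded. Hence $\mathcal N$ is closed.

Let $(x_i,s_i)$ have the metric $H_i$ for $i=1,2$. Change variables so that both metrics are diagonal, and put $H=(H_1H_2)^{1/2}$. For $y\in K$,
$$\|y\|_H^2\le\|y\|_{H_1}\|y\|_{H_2}\le\langle s_1,y\rangle\langle s_2,y\rangle\le\big\langle\tfrac12(s_1+s_2),y\big\rangle^2.$$
The same argument applies to $H^{-1}$. Thus $\mathcal N$ is closed under midpoints, and so is convex.

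For (5), let $X'=(x',s')$ and $s\in s'+\operatorname{int}K^\sharp$. Choose $(x,s)\in\mathcal N$ with $\langle x,s\rangle\le\rho$. For every $\lambda>0$, the pair $(\lambda x,s/\lambda)$ is in $\mathcal N$, and its bracket with $X'$ is at most $\lambda\rho+\langle x',s\rangle/\lambda$. Optimize over $\lambda$ and let $s\to s'$.

For duality, fix $x'\in\operatorname{int}K$. The function $v(x)=\inf\{\langle x',s\rangle:(x,s)\in\mathcal N\}$ is finite and convex on $\operatorname{int}K$, and is nonincreasing along $K$. It therefore has a subgradient $-s'\in-K^\sharp$ at $x'$. With $X'=(x',s')$, this gives $[X',X]\ge v(x')+q(X')$ on $\mathcal N$. By (5), $v(x')\le\rho$. Hence $\rho(K^\sharp)\le\rho(K)$, and equality follows by symmetry.

For products, take direct sums of metrics. $\square$

**Example 2.1.** For the orthant, $\mathcal N=\{(x,s)\ge0:x_is_i\ge1\ \forall i\}$. For a symmetric cone of rank $r$ with unit $e$, apply (4) with $s=e$ and with $y=\eta$ running through a Jordan frame. Summing gives $\langle x,e\rangle\ge r$, so $\rho=\vartheta=r$.

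We can now specify the computational problem.

**Definition 2.2.** A *reference pair* is a pair $\bar X=(\bar x,\bar s)\in\mathcal N$ for which $\nu=q(\bar X)$ lies in $[\rho,2\rho]$. The set $\mathcal G$ is *admissible* if the problem has a solution $X^*$ with $[X^*,\bar X]\le\nu$. An *$\varepsilon$-solution* consists of $X\in\mathcal C$ and $\gamma\in[0,\varepsilon]$ with
$$X-\gamma\bar X\in\mathcal G,\qquad q(X)\le\varepsilon\nu.$$
We denote by $N(K,\varepsilon)$ the least $N$ such that, for every reference pair, some deterministic algorithm finds an $\varepsilon$-solution for every admissible affine $\mathcal G$ with at most $N$ calls to (1).

Every solvable problem becomes admissible after $\mathcal G$ is divided by a sufficiently large number. No strict feasibility is assumed.

## 3. SMOOTHING APPROXIMATION

For $z\in\mathbb E$ and $\mu>0$, let $X^\circ=(x^\circ,s^\circ)$ be the Euclidean projection of $(z,-z)$ onto $2\mu\mathcal N$. Define
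$$p(z,\mu)=\tfrac12(z+x^\circ+s^\circ),\qquad X_\mu(z)=\big(p(z,\mu),\,p(z,\mu)-z\big).$$
We neither claim nor need differentiability of $p$. It has the following properties in common with barrier-based smoothing.

**Proposition 3.1.** *The map $z\mapsto2p(z,\mu)-z$ is nonexpansive. For every $z$,*
$$X_\mu(z)\in\mu\mathcal N,\qquad\|p(z,\mu)-\operatorname{Proj}_K(z)\|^2\le q(X_\mu(z))\le8\rho\mu^2.$$

*Proof.* Projections are firmly nonexpansive. For the differences between two arguments, this gives
$$\|\Delta x^\circ\|^2+\|\Delta s^\circ\|^2\le\langle\Delta z,\Delta x^\circ-\Delta s^\circ\rangle\le\tfrac12\|\Delta z\|^2+\tfrac12\|\Delta x^\circ-\Delta s^\circ\|^2.$$
Hence $\|\Delta x^\circ+\Delta s^\circ\|\le\|\Delta z\|$, which is the first claim.

Put $X'=(s^\circ+z,\,x^\circ-z)$. The optimality condition of the projection says that $X^\circ$ minimizes $[X',\cdot]$ over $2\mu\mathcal N$. Since $\mathcal N+\mathcal C=\mathcal N$, we must have $X'\in\mathcal C$. Therefore $X_\mu(z)=\frac12(X^\circ+X')\in\mu\mathcal N$.

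Let $b=[X',X^\circ]$. The pair $X^\circ-X'$ has the form $(h,-h)$, so $q(X^\circ)+q(X')\le b$. By (5), $b\le4\mu\sqrt{\rho\,q(X')}\le4\mu\sqrt{\rho b}$. Thus $b\le16\rho\mu^2$ and $q(X_\mu(z))\le b/2\le8\rho\mu^2$.

Finally, $Y=(\operatorname{Proj}_K(z),\operatorname{Proj}_K(z)-z)$ lies in $\mathcal C$ and has $q(Y)=0$. The squared error equals $q(X_\mu(z)-Y)$, which is at most $q(X_\mu(z))$. $\square$

## 4. SMOOTHING PROXIMAL ALGORITHM

We use the following rate for Halpern's iteration.

**Theorem 4.1** (Lieder [13]). *Let $\Phi:\mathbb E\to\mathbb E$ be nonexpansive with a fixed point $z^*$. If $z_0=0$ and $z_{j+1}=\frac{j+1}{j+2}\Phi(z_j)$, then $\|\Phi(z_j)-z_j\|\le2\|z^*\|/(j+1)$.*

By induction, these iterates also satisfy $\|z_j-z^*\|\le\|z^*\|$.

**Algorithm 4.1** (Barrier-free smoothing proximal algorithm).

*Set $X_0=\bar X$, $\gamma_k=2^{-k}$ and $L=\lceil40000\nu\rceil$. For $k=0,1,\dots$, perform the following steps until $96\gamma_k\le\varepsilon$.*

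*Step 1. Choose a metric of $X_k/\sqrt{\gamma_k}$, and change variables so that it is the identity.*

*Step 2. Put $\mu=\sqrt{\gamma_{k+1}}$ and $\mathcal G_k=\mathcal G+\gamma_{k+1}\bar X-\frac14X_k$. Let $Y(z)=(x,s)$ be the point of $\mathcal G_k$ with $x+s=2p(z,\mu)-z$, and let $\Phi(z)=x-s$.*

*Step 3. Compute $z_L$ as in Theorem 4.1, and set $X_{k+1}=Y(z_L)+\frac14X_k$.*

Each evaluation of $Y$ is one call to (1), in which $H$ is the metric from Step 1.

**Theorem 4.2.** *Let $K$ be a proper cone, let $\mathcal G$ be maximal monotone and admissible, and let $0<\varepsilon<1$. Algorithm 4.1 finds an $\varepsilon$-solution with $O(\rho(K)\log(2/\varepsilon))$ calls to (1). These calls use at most $\lceil\log_2(96/\varepsilon)\rceil$ different maps $H$.*

*Proof.* By construction, $X_k-\gamma_k\bar X\in\mathcal G$ for $k\ge1$. It therefore suffices to prove by induction that
$$X_k\in\sqrt{\gamma_k}\,\mathcal N,\qquad q(X_k)\le96\nu\gamma_k.$$
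Both hold for $k=0$. Assume that they hold for $k$, and write $\gamma=\gamma_k$.

*A comparison inequality.* For $k\ge1$, the set $\mathcal G_k$ contains
$$P_1=X^*+\tfrac\gamma2\bar X-\tfrac14X_k,\qquad P_2=\tfrac34X_k-\tfrac\gamma2\bar X.$$
For $k=0$, it contains $P_1=P_2=X^*+\frac14\bar X$. We claim that
$$\tfrac14[X,X_k]\le q(X)+31\nu\gamma\tag{6}$$
whenever $X+\frac14X_k\in\mathcal C$ and $q(X-P_i)\ge0$ for $i=1,2$.

For $k\ge1$ we have
$$q(P_1)\le\tfrac34\nu\gamma-\tfrac14[X^*,X_k]+\tfrac1{16}q(X_k),\qquad q(P_2)\le\tfrac9{16}q(X_k)+\tfrac14\nu\gamma.$$
Averaging the inequalities $[X,P_i]\le q(X)+q(P_i)$ gives
$$\tfrac14[X,X_k]+\tfrac12[X+\tfrac14X_k,X^*]\le q(X)+\tfrac5{16}q(X_k)+\tfrac12\nu\gamma.$$
The second term on the left is nonnegative, so (6) follows. For $k=0$, the same expansion gives $\frac14[X,X_0]+[X+\frac14X_0,X^*]\le q(X)+\frac9{16}\nu$, which again implies (6).

Now suppose that $X=X_\mu(z)=(x,s)$ satisfies $q(X-P_i)\ge0$ for both $i$. Proposition 3.1 gives $q(X)\le4\nu\gamma$. Hence, by (3) and (6),
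$$\|z\|\le\|x\|+\|s\|\le[X,X_k]/\sqrt\gamma\le R:=140\nu\sqrt\gamma.\tag{7}$$

*A fixed point.* On the monotone set $\mathcal G_k$, the difference $x-s$ is a nonexpansive function of $x+s$. Hence $\Phi$ is nonexpansive. Also,
$$Y(z)=X_\mu(z)+(h,-h),\qquad h=\tfrac12(\Phi(z)-z).\tag{8}$$
For $0<\lambda<1$, let $z$ be the fixed point of $\lambda\Phi$. Then $h=\sigma z$ with $\sigma>0$. For $P_i=(a_i,b_i)$, monotonicity gives
$$0\le q(Y(z)-P_i)=q(X_\mu(z)-P_i)-\sigma\langle z,z-a_i+b_i\rangle-\sigma^2\|z\|^2.$$
So either $\|z\|\le\max_i\|a_i-b_i\|$, or (7) applies. Letting $\lambda\to1$ along a subsequence, we obtain a fixed point $z^*$ of $\Phi$. As $X_\mu(z^*)\in\mathcal G_k$, (7) gives $\|z^*\|\le R$.

*The next iterate.* At $z=z_L$, Theorem 4.1 gives $\|h\|\le R/L\le\sqrt\gamma/4$, and $\|z_L\|\le2R$. Thus $\frac14X_k+(h,-h)\in\mathcal C$, and (8) gives $X_{k+1}\in\mu\mathcal N+\mathcal C=\mu\mathcal N$. Moreover, $Y=Y(z_L)$ satisfies
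$$q(Y)\le4\nu\gamma+\|h\|\|z_L\|\le4\nu\gamma+2R^2/L\le5\nu\gamma.$$
Applying (6) to $Y\in\mathcal G_k$, we conclude that
$$q(X_{k+1})=q(Y)+\tfrac14[Y,X_k]+\tfrac1{16}q(X_k)\le(5+36+6)\nu\gamma\le96\nu\gamma_{k+1}.\qquad\square$$

## 5. LOWER BOUND

The hard problems ask for an interior point of $K$ in a hidden subspace $W$. Each Newton system reveals one vector of $W$ and one of $W^\perp$. We answer so that it remains possible for $W$ to meet the interior of $K$, and also possible for $W^\perp$ to contain a nonzero point of $K^\sharp$.

We need the following reweighting result.

**Theorem 5.1** (Lemma 1 of [7]). *Let $A$ be a real matrix with $d$ columns, and let $\alpha>0$. There is a diagonal matrix $\Omega$ with diagonal entries in $[0,1]$, at most $d/\alpha$ of them different from $1$, such that the orthogonal projector onto the column space of $\Omega A$ has all diagonal entries at most $\alpha$.*

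The resisting oracle does not involve the cone. Its device of freezing coordinates that have moved too far is familiar from discrepancy theory [15]. Below, $\|\cdot\|_*$ is the nuclear norm and $\|\cdot\|_F$ the Frobenius norm.

**Proposition 5.1.** *Let $y_1,\dots,y_m,\eta_1,\dots,\eta_m\in\mathbb E$ have norms at most $2$. Suppose that the matrix $\Gamma=(\langle y_i,\eta_j\rangle)$ has nonnegative entries with mean at most $1/\beta$, and that $\|\Gamma\|_*\ge m/2$. Let $T$ be an integer with $1\le T\le2^{-22}\sqrt\beta$, and let $t=10/\sqrt\beta$.*

*Then any $T$ adaptively chosen queries $(H,r)$ can be answered by pairs $(a,b)$ with $Ha+b=r$ so that the following holds. The span $U$ of the vectors $a$ is orthogonal to the span $V$ of the vectors $b$, and there are vectors*
$$\hat x=\frac1m\sum_i\lambda_iy_i+t\sum_{i\in I}y_i\in V^\perp,\qquad\hat s=\frac1m\sum_j\lambda'_j\eta_j+t\sum_{j\in J}\eta_j\in U^\perp\tag{9}$$
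*with $|I|=|J|=T$ and $\lambda,\lambda'\in[\frac14,\frac74]^m$.*

*Proof.* Put $\delta=2^{-15}$, so that $tT\le\delta/8$. The entries of $\Gamma$ are at most $4$, so $\|\Gamma\|_F\le2m/\sqrt\beta$. Consequently
$$\min\{m,n\}\ge\operatorname{rank}\Gamma\ge\beta/16\ge2^{40}T.$$

Start with $\lambda=\lambda'=\mathbf1$ and $I=J=\emptyset$. After $k$ rounds we maintain the following conditions.

- (a) $U\perp V$, and (9) holds with $|I|=|J|=k$.
- (b) $\lambda\in[\frac14,\frac74]^m$ and $\|\lambda-\mathbf1\|^2\le2ktm$, and likewise for $\lambda'$.
- (c) The rows of $\Gamma$ in $I$ and the columns in $J$ have means at most $1/(\delta\beta)$, and $\sum_{I\times J}\Gamma_{ij}\le3kT/(\delta^2\beta)$.

Conditions (b) and (c) imply
$$0\le\langle\hat x,\hat s\rangle\le\frac1\beta\Big(4+\frac{4tT}\delta+\frac{3t^2T^2}{\delta^2}\Big)\le\frac5\beta.\tag{10}$$
Let $k<T$, and let $(H,r)$ be the next query.

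*Step 1: candidate updates.* Put $f=\lambda-\mathbf1$. Call $i$ *free* if $|f_i|\le\frac12$. Since $\|f\|^2\le\delta m/4$, at most $\delta m$ indices are not free.

Apply Theorem 5.1, with $\alpha=T/(\delta m)$, to the matrix with entries $\langle y_i,v\rangle$, where $i$ is free and $v$ runs through a basis of $V$. Let $\Omega$ and $P$ be the resulting diagonal matrix and projector, extended by zero to all indices. If $\Omega_{ii}=1$, then
$$y_i-\sum_lP_{il}\Omega_{ll}y_l\in V^\perp.$$
As $i$ varies, the sums subtracted here lie in one subspace $Q$ of dimension at most $T$.

To *update with $i$* means to add $i$ to $I$ and to subtract $tmP_{il}\Omega_{ll}$ from each $\lambda_l$. If $i\notin I$ and $\Omega_{ii}=1$, this keeps $\hat x$ in $V^\perp$. It changes only free coordinates, each by at most $tm\alpha\le\frac18$. It increases $\|f\|^2/m$ by at most
$$2t|(P\Omega f)_i|+t^2mP_{ii}\le2t|(P\Omega f)_i|+t/8.$$

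Call $i$ a *candidate* if it meets six conditions:

1. $i\notin I$;
2. $i$ is free;
3. $\Omega_{ii}=1$;
4. $|(P\Omega f)_i|\le\frac12$;
5. row $i$ of $\Gamma$ has mean at most $1/(\delta\beta)$;
6. $\sum_{j\in J}\Gamma_{ij}\le T/(\delta^2\beta)$.

Each condition excludes at most $\delta m$ further indices. For the last three, this follows from Markov's inequality.

Define column candidates, their updates and a subspace $Q'$ symmetrically. Updating with candidates $i$ and $j$ preserves (b) and (c), provided that
$$\Gamma_{ij}\le1/(\delta^2\beta).\tag{11}$$

*Step 2: choice of the update.* Let $S$ be the symmetric part of $H$. Write $|\cdot|$ and $(\cdot,\cdot)$ for the norm and inner product given by $S^{-1}$. The subspace
$$Z=\mathbb Rr+H(U+\mathbb R\hat x+Q)+V+\mathbb R\hat s+Q'$$
has dimension at most $4T+3$. Let $\xi_i$ and $\xi'_j$ be the components of $Hy_i$ and $\eta_j$ orthogonal to $Z$ in this inner product. We claim that some candidates satisfy both (11) and
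$$|\xi_i||\xi'_j|+(\xi_i,\xi'_j)\ge\tfrac18.\tag{12}$$

Suppose not. Choose candidates $i_0$ and $j_0$ that maximize $A=|\xi_{i_0}|$ and $A'=|\xi'_{j_0}|$. Let $I_1$ consist of the row candidates that satisfy (11) with $j_0$. Let $J_1$ consist of the column candidates that satisfy it with $i_0$. Each set omits at most $7\delta m$ indices.

Let $\zeta_i$ be the component of $\xi_i$ orthogonal to $\xi'_{j_0}$, and $\zeta'_j$ the component of $\xi'_j$ orthogonal to $\xi_{i_0}$. If $AA'>0$, the failure of (12) and the inequality $\sin^2\phi\le2(1+\cos\phi)$ give
$$|\zeta_i|^2<\frac A{4A'}\quad(i\in I_1),\qquad|\zeta'_j|^2<\frac{A'}{4A}\quad(j\in J_1).$$
So $|\zeta_i||\zeta'_j|<\frac14$ on $I_1\times J_1$. This also holds if $AA'=0$.

Since $\|H^{-1}\zeta\|_S^2=\langle H^{-1}\zeta,\zeta\rangle$, we have $\|H^{-1}\zeta\|_S\le|\zeta|$. Hence the matrix $(\langle H^{-1}\zeta_i,\zeta'_j\rangle)_{I_1\times J_1}$ has nuclear norm less than $m/4$.

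This matrix differs from the corresponding block $\Gamma_1$ of $\Gamma$ by a matrix of rank at most $2(4T+4)\le16T$. By Weyl's inequalities, the singular values of $\Gamma_1$ after the first $16T$ sum to less than $m/4$. Therefore
$$\|\Gamma_1\|_*<m/4+\sqrt{16T}\,\|\Gamma\|_F\le3m/8.$$
The omitted rows have nuclear norm at most $2\sqrt{7\delta m}\cdot2\sqrt m\le m/16$, and so do the omitted columns. Thus $\|\Gamma\|_*<m/2$, a contradiction.

Update with candidates satisfying (11) and (12), and call the new vectors $\hat x^+$ and $\hat s^+$.

*Step 3: the answer.* Maximize the strictly concave function $\langle a,r-Ha\rangle$ subject to
$$a\perp V+\mathbb R\hat s^+,\qquad r-Ha\perp U+\mathbb R\hat x^+.\tag{13}$$
By Lagrangian duality, the optimal value, taken to be $-\infty$ if (13) is inconsistent, equals
$$\inf\big\{\tfrac14|r-Hu-v|^2-\langle u,v\rangle:\ u\in U+\mathbb R\hat x^+,\ v\in V+\mathbb R\hat s^+\big\}.$$
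If $u\in U+\sigma\hat x^+$ and $v\in V+\tau\hat s^+$, then $\langle u,v\rangle=\sigma\tau\langle\hat x^+,\hat s^+\rangle$. This is nonpositive when $\sigma\tau\le0$. When $\sigma\tau>0$, (12) and (10) give
$$|r-Hu-v|^2\ge t^2|\sigma\xi_i+\tau\xi'_j|^2\ge\frac{t^2\sigma\tau}4=\frac{25\sigma\tau}\beta\ge4\langle u,v\rangle.$$
So the optimal value is nonnegative.

The affine set (13) is therefore nonempty. Its codimension is at most $2T<n$, so it contains a line, along which the objective tends to $-\infty$. Hence the objective vanishes at some feasible $a$. Answering with $a$ and $b=r-Ha$ restores (a). $\square$

**Corollary 5.1.** *In Proposition 5.1, let $(\bar x,\bar s)$ be a reference pair. Suppose that all vectors of the form (9) satisfy*
$$\hat s\in K^\sharp\setminus\{0\},\qquad\langle\hat x,\bar s\rangle>0,\qquad\hat x-\frac{\langle\hat x,\bar s\rangle}{16\nu}\,\bar x\in K.\tag{14}$$
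*Then $N(K,\varepsilon)\ge T$ for every $\varepsilon<1/16$.*

*Proof.* Consider the sets $\mathcal G=(W-\bar x/16)\times W^\perp$. After a known shift of $r$, a call to (1) asks for $(a,b)\in W\times W^\perp$ with $Ha+b=r$.

Answer the queries as in Proposition 5.1, and finally set $W=U+\mathbb R\hat x$. All answers are correct for this $W$. The problem is admissible, with the solution
$$\big(\nu\hat x/\langle\hat x,\bar s\rangle-\bar x/16,\ 0\big).$$

Suppose that the algorithm stops before its $T$th query and outputs $(x,s)$ and $\gamma$. Before fixing $W$, fill the remaining rounds with the query $H=I$, $r=w$, where $w=x+(1/16-\gamma)\bar x$. If the output is an $\varepsilon$-solution, then $w\in W\cap\operatorname{int}K$. The answer to this query is then $(w,0)$, so $w\in U$ and $\langle w,\hat s\rangle=0$. This contradicts $\hat s\in K^\sharp\setminus\{0\}$. $\square$

It remains to find suitable vectors in an arbitrary cone.

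**Theorem 5.2.** *For every proper cone $K$ and every $0<\varepsilon<1/16$,*
$$N(K,\varepsilon)\ge\big\lfloor2^{-24}\sqrt{\rho(K)}\big\rfloor.$$
*The bound holds already for conic linear feasibility problems.*

*Proof.* We may assume that the right side is at least $1$. Choose $\bar s\in\operatorname{int}K^\sharp$ with
$$g:=\min\{\langle x,\bar s\rangle:(x,\bar s)\in\mathcal N\}\ge\rho/2.$$
Let $x^\circ$ attain the minimum, and take the metric of $(x^\circ,\bar s)$ to be the identity. Consider the compact contact sets
$$\mathcal Y=\{y\in K:\|y\|=\langle\bar s,y\rangle=1\},\qquad\mathcal Y'=\{\eta\in K^\sharp:\|\eta\|=\langle x^\circ,\eta\rangle=1\}.$$

The origin lies in the convex hull of the points $(yy^T,0)$, $(-\eta\eta^T,-\eta)$ and $(0,\bar s)$, where $y\in\mathcal Y$ and $\eta\in\mathcal Y'$. Otherwise some $(S,h)$, with $S$ symmetric, has negative inner product with all of these points. By compactness, $I+2\tau S$ is then a metric of $(x^\circ+\tau h,\bar s)$ for small $\tau>0$. As $\langle h,\bar s\rangle<0$, this contradicts minimality.

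In such a convex combination, taking traces shows that the two contact sets carry equal weight. This weight is positive because $\bar s\ne0$. After normalizing, we obtain independent, finitely supported random vectors $y\in\mathcal Y$ and $\eta\in\mathcal Y'$ with
$$\mathsf E\,yy^T=\mathsf E\,\eta\eta^T=:\Sigma,\qquad\mathsf E\,\eta=\bar s/g.$$
The factor $1/g$ is found by pairing with $x^\circ$. In particular, $\mathsf E\langle y,\eta\rangle=1/g$.

Consider the matrix with entries $\sqrt{\Pr(y)\Pr(\eta)}\,\langle y,\eta\rangle$. Its nonzero singular values are the nonzero eigenvalues of $\Sigma$, so its nuclear norm is $1$. Approximate the probabilities by rational numbers and repeat the vectors accordingly. This gives lists $y_1^\circ,\dots,y_m^\circ\in\mathcal Y$ and $\eta_1,\dots,\eta_m\in\mathcal Y'$ whose matrix of inner products has nuclear norm at least $3m/4$ and mean entry at most $2/g$.

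Put $y_i=y_i^\circ+x^\circ/g$. By (3), $\|y_i\|\le\langle\bar s,y_i\rangle=2$. The shift adds $1/g$ to every inner product, and so changes the nuclear norm by at most $m/g\le m/4$. Hence Proposition 5.1 applies with $\beta=g/3\ge\rho/6$.

Take $\bar x=\rho x^\circ/g$, so that $\nu=\rho$. Every $\hat x$ of the form (9) satisfies $\hat x-\bar x/(4\nu)\in K$ and $0<\langle\hat x,\bar s\rangle\le4$. Also, $\hat s$ is a nonzero element of $K^\sharp$. Thus (14) holds, and Corollary 5.1 completes the proof. $\square$

## 6. COMPARISON WITH THE BARRIER PARAMETER

For $2\le\kappa\le\sqrt m$, define
$$g(y)=\frac12\sum_{i=1}^m\Big(\frac{(y_i)_+^2}\kappa+\kappa(-y_i)_+^2\Big),\qquad K_{m,\kappa}=\{(\tau,\sigma,y)\in\mathbb R_+^2\times\mathbb R^m:\tau\sigma\ge g(y)\}.$$
This cone is the closed epigraph of the perspective of $g$. It is self-dual because $g^*(-y)=g(y)$.

**Theorem 6.1.** *For $K=K_{m,\kappa}$ with $2\le\kappa\le\sqrt m$, and for $0<\varepsilon<1/16$,*
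$$\tfrac12(\kappa+1)\le\rho(K)\le\kappa+1,\qquad N(K,\varepsilon)\ge\lfloor2^{-23}\kappa\rfloor,\qquad\vartheta(K)\ge2^{-14}m.$$

Thus, at fixed accuracy, Algorithm 4.1 is optimal on these cones up to a constant factor. For $\kappa=2$ it needs $O(\log(1/\varepsilon))$ systems in every dimension.

*Proof.* Let $e=(1,1,0)/\sqrt2$, and let $e_i$ be the coordinate vectors of the factor $\mathbb R^m$.

*The rounding parameter.* After scaling, every interior point of $K^\sharp$ has the form $s=(\tau',1,-\nabla g(y_0))$. Introduce the coordinates
$$h=y-\tau y_0,\qquad\zeta=\sigma-\tau g(y_0)-\langle\nabla g(y_0),h\rangle.$$
In these coordinates, $s$ is the functional $\delta\tau+\zeta$ for some $\delta>0$. The Bregman divergence of $g$ lies between $\|\cdot\|^2/(2\kappa)$ and $\kappa\|\cdot\|^2/2$. With $\xi=\delta\tau-\zeta$, the section $B_s$ therefore lies between the ellipsoids
$$\xi^2+2\delta\kappa\|h\|^2\le1\qquad\text{and}\qquad\xi^2+2\delta\kappa^{-1}\|h\|^2\le1.$$
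Proposition 2.1 gives $\rho\le\kappa+1$ and $((\kappa+1)e,e)\in\mathcal N$.

Now let $(x,e)\in\mathcal N$ with $x=(\tau,\sigma,y)$. Apply (4) with both vectors equal to $e+\sqrt\kappa\,e_i$. This gives $1+\kappa\le\langle x,e\rangle+\sqrt\kappa\,y_i$. Since $\|y_+\|\le\sqrt\kappa\langle x,e\rangle$, averaging over $i$ gives $1+\kappa\le(1+\kappa/\sqrt m)\langle x,e\rangle$. Hence $\rho\ge(\kappa+1)/2$, and $((\kappa+1)e,e)$ is a reference pair.

*The number of systems.* We may assume $\kappa\ge2^{23}$. The vectors $y_i=\eta_i=e/\kappa+e_i$ satisfy the hypotheses of Proposition 5.1 with $\beta=\kappa^2/2$. Each vector in (9) has the form $\Lambda e/\kappa+(0,0,y)$, where $\Lambda\ge\frac14$, $y\ge0$ and
$$\|y\|^2\le8/m+2t^2T\le1/(64\kappa).$$
For $a\ge0$ and $y\ge0$, the point $ae+(0,0,y)$ is in $K$ exactly when $\|y\|^2\le\kappa a^2$. So each vector in (9) stays in $K$ after $\Lambda e/(2\kappa)$ is subtracted. This implies (14), and Corollary 5.1 applies.

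*The barrier parameter.* We combine barrier-based smoothing, as in [6], with a symmetry argument in the spirit of Nemirovski and Semenov [17].

Let $f(\sigma,y)$ be the restriction to $\tau=1$ of a $\vartheta$-logarithmically homogeneous self-concordant barrier. Let $w(z)=(\sigma(z),y(z))$ minimize $f+\sigma+\frac12\|y-z\|^2$. The minimizer exists because $f$ decreases at most logarithmically. Without $f$, the minimizer $w^*$ over the epigraph of $g$ has the component
$$y^*=\tfrac12z+b|z|,\qquad b=\frac{\kappa-1}{2(\kappa+1)}\ge\frac16,$$
where $|z|$ is taken coordinatewise. The two optimality conditions and the barrier inequality $\langle\nabla f(w),w^*-w\rangle\le\vartheta$ give $\|y(z)-y^*\|^2\le\vartheta$.

Write $w_h=Dw(z)h=(\sigma_h,y_h)$. Differentiating the optimality condition gives $\|w_h\|_{\nabla^2f}^2+\|y_h\|^2=\langle h,y_h\rangle$, so $\|w_h\|_{\nabla^2f}\le\|h\|/2$. Differentiating again and using self-concordance,
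$$|\langle D^2y(z)[h,h],k\rangle|=|D^3f[w_h,w_h,w_k]|\le\tfrac14\|h\|^2\|k\|.$$
Therefore $v(z)=(y(z)-z/2)/b$ satisfies
$$\|v(z)-|z|\|\le6\sqrt\vartheta,\qquad\|D^2v(z)[h,h]\|\le\tfrac32\|h\|^2.$$
Both bounds survive averaging over symmetries of $|z|$. So we may assume that $v$ commutes with permutations and is unchanged by sign changes of its arguments.

Let $z$ have $\lfloor m/2\rfloor$ coordinates equal to $\frac13$ and the others equal to $0$. Pick $i$ in the first group and $j$ in the second. The vector $v(z)$ is constant on each group, and each group has at least $m/3$ elements. Hence
$$v_i(z)-v_j(z)\ge\tfrac13-12\sqrt{3\vartheta/m}.$$
As a function of $z_i$ alone, $v_i-v_j$ is even and vanishes at $0$, and its second derivative is at most $3$. Its value at $\frac13$ is therefore at most $\frac16$. It follows that $\vartheta\ge m/15552\ge2^{-14}m$. $\square$

The exponent in the lower bound is also optimal.

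**Example 6.1.** For the orthant, $\rho=n$ and $N(K,\varepsilon)=O(\sqrt n\log(n/\varepsilon))$. This is the classical short-step bound with an artificial variable [12]. We check that it applies in the setting of Definition 2.2.

Scale the coordinates so that $\bar x=\bar s$, and put $w_i=\bar x_i^2\ge1$. The query $H=I$, $r=0$ returns a point $P\in\mathcal G$ of norm $O(\nu)$. Let $\gamma_0$ be a large constant multiple of $\nu$. Add a complementary p of nonnegative scalars $(\gamma,\zeta)$, subject to
$$X-\gamma\bar X\in\mathcal G,\qquad\zeta=\gamma_0(\nu+1)-[X,\bar X]+\gamma\nu.$$
The enlarged problem is monotone, because $q(\Delta X)+\Delta\gamma\Delta\zeta=q(\Delta X-\Delta\gamma\bar X)$. Each of its Newton systems takes $O(1)$ calls to (1).

The point $X=P+\gamma_0\bar X$, $\gamma=\zeta=\gamma_0$ is close to the central path with weights $(w,1)$. Since these weights are at least $1$ and sum to $\nu+1$, the short-step method reduces the gap below $\varepsilon$ in $O(\sqrt n\log(n/\varepsilon))$ steps. The enlarged problem has a solution with $X=X^*$, $\gamma=0$ and $\zeta\ge1$. Monotonicity then gives $\gamma\le\varepsilon$ at the last iterate.

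Finally, the upper bound improves on $\sqrt n$ for some familiar cones.

**Example 6.2.** Fix $1<p<\infty$, and let $K=\{(\tau,y)\in\mathbb R^{1+m}:\|y\|_p\le\tau\}$. Then
$$\rho(K)=O(m^{|1/2-1/p|}),$$
where all constants in this example depend on $p$.

By Proposition 2.2, we may assume $p\ge2$. By Proposition 2.1, it suffices to place each $B_s$ between concentric balls of bounded ratio in a norm that is within a factor $2m^{1/2-1/p}$ of a Euclidean norm.

Up to scaling, $s=(1,0)$ or $s=(1+\delta,-\xi)$, where $\delta>0$, $\xi_i=|u_i|^{p-2}u_i$ and $\|u\|_p=1$. Unless $\delta$ is below a small constant, the norm $\max\{|\tau|,\|y\|_p\}$ works, with the center on the axis.

For small $\delta$, put $h=y-\tau u$, $\zeta=-\langle\xi,h\rangle$ and $w(h)^2=\sum_i|u_i|^{p-2}h_i^2$. Then $s$ is the functional $\delta\tau+\zeta$. For $\tau>0$, membership in $K$ means that $D\le p\tau^{p-1}\zeta$, where
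$$D=\|\tau u+h\|_p^p-\tau^p+p\tau^{p-1}\zeta\ \asymp\ \tau^{p-2}w(h)^2+\|h\|_p^p.$$
The two-sided estimate is the standard one for the Bregman divergence of $|\cdot|^p$; see [2]. It shows that the norm
$$\max\{\delta|\tau|,\ |\zeta|,\ \delta^{1/2}w(h),\ \delta^{1-1/p}\|h\|_p\}$$
is bounded on $B_s$. It also shows that $K$ contains a ball of constant radius in this norm about the point $\tau=1/(2\delta)$, $h=-u/2$ of $B_s$. This proves the claim.

Smaller exponents are known for the special case of $\ell_p$ regression [2]. The present bound covers all admissible monotone problems over these cones, and it adds over products of cones.

## 7. CONCLUSION

At fixed accuracy, the deterministic number of Newton systems needed for monotone linear complementarity problems over a proper cone lies between the orders $\sqrt{\rho(K)}$ and $\rho(K)$. The parameter $\rho(K)$ depends only on how well ellipsoids approximate the cross-sections of $K$. Neither smoothness of the projector nor a barrier with a small self-concordance parameter is required.

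We leave open whether a polynomial lower bound in $\rho(K)$ holds for randomized methods on every cone. We also leave open for which cones the projection onto $\mathcal N$ and a metric can be computed efficiently.
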